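# Pooled Average (E)BIC-like Criteria: A One-Third Law for Bayesian Model Selection

Claude

*Autonomous unpublished manuscript*

**Abstract**

The average EBIC (AEBIC) replaces the maximized log-likelihood of each subset of variables by its posterior mean. Like EBIC, it needs a penalty of $2\log p$ per variable. This paper asks what happens when the posterior draws are pooled over all subsets of the same size. For sparse generalized linear models with correlated predictors, we prove that the pooled average overfits by asymptotically one third as much as the maximum. The sharp penalty threshold therefore falls to $\frac23\log p$. With $p=n^\kappa$ predictors, the plain BIC penalty becomes consistent for $\kappa<3/2$ instead of $\kappa<1/2$, and for every $\kappa$ if the likelihood is raised to the power $1-1/\log n$. For orthogonal predictors, the pooled criterion attains the optimal support recovery boundary on a whole interval of penalty constants. EBIC and AEBIC can do so for at most one.

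**Keywords:** Extended BIC; Generalized Linear Model; Minimal Penalty; Posterior Mean Deviance; Random Energy Model.

## 1 Introduction

An information criterion must charge each variable more than an irrelevant one can gain in fit. With $p$ candidate variables and $n$ observations, the best irrelevant variable lowers the deviance by about $2\log p$ (Foster and George, 1994; Birgé and Massart, 2007). This eventually exceeds the charge $\log n$ of BIC (Schwarz, 1978). Chen and Chen (2008, 2012) therefore introduced

$$\mathrm{EBIC}(S)=-2L(\hat\beta_S)+|S|\log n+2\gamma|S|\log p,$$

where $L$ is the log-likelihood, $\hat\beta_S$ maximizes it on the subset $S$, and $\gamma\ge0$.

A Bayesian analysis delivers posterior draws rather than maximizers, which suggests measuring fit by the posterior mean deviance (Spiegelhalter et al., 2002; Brooks, 2002). In this spirit Xue, Luo and Liang (2017) proposed

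$$\mathrm{AEBIC}(S)=-2E[L(\beta)\mid y,S]+|S|\log n+2\gamma|S|\log p, \tag{1}$$

called ABIC when $\gamma=0$. They proved its consistency for $\gamma>1$ by showing that it is close to $\mathrm{EBIC}(S)+|S|$. Both criteria charge $2\tau_n\log p$ per variable, where

$$\tau_n=\gamma+\frac{\log n}{2\log p}\to\tau. \tag{2}$$

The condition of Chen and Chen (2008) is $\tau>1$. The Bayesian consistency theorem of Barber, Drton and Tan (2015) requires at least as much. Lee, Chae and Martin (2024) and Li and Lu (2026) weaken the sparsity and signal conditions, with priors that still carry the full multiplicity factor $\binom p{|S|}^{-1}$.

Criterion (1) averages over the coefficients but still optimizes over the subsets, and the term $2\log p$ comes from that optimization. How much of it remains if the subsets are averaged too? We study the *pooled* AEBIC,

$$\mathrm{PAEBIC}(k)=D_k+k\log n+2\gamma k\log p,\qquad D_k=-2E[L(\beta)\mid y,\,|S|=k]. \tag{3}$$

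This is criterion (1) applied to the single model "$k$ variables are active".

We show that one third remains. Allowing $m$ surplus variables lowers the minimized deviance by about $2m\log(p/m)$, but lowers $D_k$ by about $\frac23m\log(p/m)$. Consequently (3) is consistent if $\tau>1/3$ and inconsistent if $\tau<1/3$. For $1/3<\tau<1$, it succeeds where EBIC and AEBIC fail with probability tending to one. The squared signals need only be of order $\log p/n$. To our knowledge, neither this law nor this threshold has been obtained before.

Several tools are borrowed. The posterior over subsets resembles the random energy model of Derrida (1981); see Ben Arous, Bogachev and Molchanov (2005) for sums of independent random exponentials, and Bayer and Seljak (2020) for their role in Bayesian multiplicity correction. Our truncated second moment argument goes back to Ingster (1997). Our approximation within one subset adapts those of Barber et al. (2015) and Xue et al. (2017). The new step evaluates a sum over $\binom pm$ dependent subsets to within a factor $e^{o(m)}$. The usual accuracy $e^{o(m\log p)}$ cannot identify the constant $1/3$.

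Section 2 explains the constant informally, and Section 3 states the results. Section 4 specializes them to common regression models, and Section 5 discusses their limits. The Appendix contains all proofs.

## 2 Intuitions on the Pooled Criterion

This section is heuristic. Add one irrelevant variable $j$ to the true model. The deviance falls by about $Z_j^2$, where $Z_j$ is standard normal, and the posterior weight of $j$ is roughly proportional to $e^{Z_j^2/2}$. This weight cancels the normal density exactly. Under the posterior, $|Z_j|$ is therefore uniform over the range $[0,\sqrt{2\log p}]$ that the sample of scores covers, and

$$\frac{\sum_jZ_j^2e^{Z_j^2/2}}{\sum_je^{Z_j^2/2}}\approx 2\log p\int_0^1x^2\,dx=\frac23\log p. \tag{4}$$

Now temper the posterior, replacing $e^{L}$ by $e^{tL}$ with $t=1+c/\log p$. The uniform density becomes proportional to $e^{cx^2}$. With $m$ surplus variables, the range ends near the $m$th largest score. This motivates the definitions

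$$\alpha_m=\sqrt{\frac{\log(p/m)}{\log p}},\qquad J(c,\alpha)=\int_0^\alpha e^{cx^2}dx,\qquad \mu(c,\alpha)=\frac{\int_0^\alpha x^2e^{cx^2}dx}{J(c,\alpha)}.$$

The function $\mu$ increases in each argument, and $\mu(0,\alpha)=\alpha^2/3$.

Given an upper bound $q$ on the size, the procedure is as follows.

(a) *For each $k\le q$, obtain $D_k$ by averaging $-2L$ over the posterior restricted to size $k$.*

(b) *Let $\hat k$ minimize $\mathrm{PAEBIC}(k)$.*

(c) *Let $\hat S$ be the subset of size $\hat k$ with the largest posterior probability.*

**Remark:**

- The procedure needs no maximum likelihood estimates and no normalizing constants.
- It does not depend on the prior for the size, so that prior can be chosen to make a sampler visit every size.

## 3 The One-Third Law and Asymptotic Consistency

Let $y_1,\dots,y_n$ be independent, with densities $\exp\{y\,x_i^\top\beta-\psi(x_i^\top\beta)\}$ relative to a base measure. The $x_i\in\mathbb R^p$ are fixed and $\psi$ is finite on $\mathbb R$. The true parameter $\beta^*$ has support $S^*$ of size $s$. Put

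$$H(\beta)=n^{-1}\sum_i\psi''(x_i^\top\beta)x_ix_i^\top,\qquad \ell=\log p.$$

Given $|S|=k$, the prior makes $S$ uniform and its coefficients independent with density $g_k$. All posteriors are taken at $t=1+c/\ell$, where $c=c_n$ tends to a finite limit $c_0$. The ordinary posterior is the case $c=0$. We write $\|\cdot\|$ for the Euclidean or operator norm, and $\Sigma_U$ for a principal submatrix.

We use the following conditions, with constants $K,K_1,K_2\ge1$.

**(A1)** $p\to\infty$, $s<q$, $q^2\le p^{1-1/K}$, $q^2\ell=o(n)$, and (2) holds with $\tau<\infty$.

**(A2)** There is a symmetric $p\times p$ matrix $\Sigma$ with eigenvalues in $[1/K,K]$ such that, for every fixed $C$,
$$\|H(\beta)_U-\Sigma_U\|=o\big(1/(q\ell)\big)$$
uniformly over $U\supset S^*$ with $|U|\le2q$, and $\beta$ supported on $U$ with $n\|\beta-\beta^*\|^2\le Cq\ell$.

**(A3)** $\|\beta^*\|_\infty\le K_1$ and $g_k\le K_2$. On $[-K_1-1,K_1+1]$, $g_k\ge1/K_2$ and $\log g_k$ is $K_2$-Lipschitz.

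**(A4)** With $\bar\tau=\max(\tau,1)$, one of the following holds:

- (a) $n\min_{j\in S^*}\beta_j^{*2}\ge K_0\ell$, where $K_0=K_0(K,\tau)$ is given in Section A.4;
- (b) $\Sigma$ is diagonal, $s=p^{\theta+o(1)}$, and $n\min_{j\in S^*}\Sigma_{jj}\beta_j^{*2}\ge2r\ell$ for a constant $r$ with $\sqrt r>\sqrt\theta+\sqrt{\bar\tau}$.

Condition (A2) allows $p\gg n$ and is verified in Section 4. Condition (A3) covers Gaussian, Laplace and Student priors, including the prior of Xue et al. (2017).

We first replace the log-likelihood by a quadratic. Let

$$\xi=n^{-1/2}\nabla L(\beta^*),\qquad \lambda_0(h)=h^\top\xi-\tfrac12h^\top\Sigma h,\qquad \mathcal E_S=\{h:\operatorname{supp}(\beta^*+h/\sqrt n)\subset S\}.$$

Let $\hat h_S$ maximize $\lambda_0$ on $\mathcal E_S$, and put

$$G(S)=2\lambda_0(\hat h_S)-2\lambda_0(\hat h_{S^*}),\qquad L_0=L(\beta^*)+\lambda_0(\hat h_{S^*}),\qquad w(S)=\Big(\frac{\det\Sigma_{S^*}}{\det\Sigma_S}\Big)^{1/2}.$$

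Write $\pi_S$ for the prior on the coefficients of $S$.

**Lemma 1** (Approximation). *Assume (A1)–(A3). There is a sequence $\rho_0$, not depending on $c$, with $\rho_0^2/(q\ell)\to\infty$ and the following property. Call $S$ near if $G(S)\ge-\rho_0^2$, and far otherwise. With probability tending to one, there are numbers $C_k>0$ such that, uniformly over $|S|=k\le q$:*

*(i) If $S$ is near, then $\int e^{tL}d\pi_S=C_kw(S)e^{tG(S)/2}(1+o(1))$, and*
$$2L(\hat\beta_S)-2L_0=G(S)+o(1),\qquad 2E[L\mid y,S]-2L_0=G(S)-k/t+o(1).$$

*(ii) If $S$ is far, then $2L-2L_0\le-\rho_0^2/2$ throughout the model $S$, and $\int(1+|L-L_0|)e^{tL}d\pi_S\le C_ke^{-\rho_0^2/10}$.*

**Lemma 2** (Law of large numbers). *Assume (A1)–(A2), and fix $\epsilon,\delta>0$. Let $\mathcal I\subset\{1,\dots,p\}$ have at least $p^\epsilon$ elements. For $j\in\mathcal I$ let $X_j=a_j^\top\xi$, where $a_j$ is supported on $S^*\cup\{j\}$. Suppose that the matrix $(a_j^\top\Sigma a_k)$ has unit diagonal and bounded norm. Let $\omega_j=O(1/|\mathcal I|)$ be probability weights, and set*
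$$Y_j(u)=e^{uX_j-u^2/2}\,1\{|X_j-u|\le\ell^{1/4}\},\qquad \bar Y(u)=\sum_j\omega_jY_j(u).$$
*Then $E(\bar Y(u)-1)^2\to0$ uniformly over $u^2\le2(1-\delta)\log|\mathcal I|$.*

Let $N$ be the complement of $S^*$. For $j,k\in N$, define the efficient scores and their correlations by

$$v_j=\Sigma_{jj}-\Sigma_{jS^*}\Sigma_{S^*}^{-1}\Sigma_{S^*j},\quad a_j=\frac{e_j-\Sigma_{S^*}^{-1}\Sigma_{S^*j}}{\sqrt{v_j}},\quad Z_j=a_j^\top\xi,\quad R_{jk}=a_j^\top\Sigma a_k.$$

Here $e_j$ is a coordinate vector, and shorter vectors are padded with zeros. Then $v_j\in[1/K,K]$, and $R$ has unit diagonal and eigenvalues in $[K^{-2},K^2]$. For $T\subset N$,

$$G(S^*\cup T)=Q(T):=Z_T^\top R_T^{-1}Z_T,\qquad w(S^*\cup T)=(\det R_T)^{-1/2}\prod_{j\in T}v_j^{-1/2}.$$

Call $i\in T$ *crowded* if
$$\sum_{j\in T\setminus\{i\}}R_{ij}^2+\|\Sigma_{S^*i}\|^2>\frac1{|T|\ell^2},$$
and let $b(T)$ count the crowded elements. With $\epsilon_0=1/(10K)$, define the sums over $T\subset N$

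$$V_m(c)=\sum_{|T|=m}w(S^*\cup T)e^{tQ(T)/2},\qquad V_m^+(c)=\sum_{|T|=m}p^{\epsilon_0b(T)}w(S^*\cup T)e^{tQ(T)/2}.$$

Finally, let $\nu=\sum_{j\in N}v_j^{-1/2}$ and $B=2\nu\sqrt{\ell/\pi}$. The next lemma is the central estimate.

**Lemma 3** (Sum over subsets). *Under (A1)–(A2),*
$$\max_{1\le m\le q}\Big|\frac1m\log\{m!\,V_m(c)\}-\log\{BJ(c,\alpha_m)\}\Big|\to0$$
*in probability. The same holds for $V_m^+(c)$.*

The posterior also charges subsets that omit true variables. For any $S$, write $A=S^*\setminus S$, $T=S\setminus S^*$ and $\Delta(S)=Q(T)-G(S)\ge0$.

**Lemma 4** (Omitted variables). *Under (A1)–(A4), there are a constant $\eta>0$ and random numbers $\zeta_i$, $i\in S^*$, such that with probability tending to one, for all $|S|\le q$,*
$$\sum_{i\in S^*}e^{-\zeta_i/2}\le p^{-\bar\tau-\eta},\qquad \Delta(S)\ge\sum_{i\in A}\zeta_i-\epsilon_0\{b(T)\ell+|T|/\ell\}.$$

These lemmas give the main results.

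**Theorem 1** (One-third law). *Assume (A1)–(A4).*

*(i) Uniformly over $1\le m\le q-s$,*
$$D_s-D_{s+m}=2m\log p\,\{\mu(c,\alpha_m)+o_P(1)\}. \tag{5}$$
*In particular, the ordinary posterior satisfies*
$$D_s-D_{s+m}=\big(\tfrac23+o_P(1)\big)\,m\log(p/m).$$

*(ii) Uniformly over the same range,*
$$\max_{|S|=s+m}2\{L(\hat\beta_S)-L(\hat\beta_{S^*})\}=(2+o_P(1))\,m\log(p/m).$$

*(iii) Fix $m$ and let $c=0$. Given $|S|=s+m$, the posterior law of $\{L(\hat\beta_S)-L(\hat\beta_{S^*})\}/\log p$ converges weakly, in probability, to that of the sum of squares of $m$ independent uniform variables on $[0,1]$.*

**Theorem 2** (Sharp consistency threshold). *Assume (A1)–(A4).*

*(i) If $\tau>\mu(c_0,1)$, then $P(\hat S=S^*)\to1$. If $\tau<\mu(c_0,1)$, then $P(\hat k=s)\to0$. For the ordinary posterior the threshold is $1/3$.*

*(ii) The probability that $S^*$ minimizes EBIC over $|S|\le q$ tends to one if $\tau>1$, and to zero if $\tau<1$. The same holds for AEBIC.*

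Raising $\tau$ above one repairs EBIC and AEBIC, but it costs power.

**Theorem 3** (Recovery boundary). *Assume (A1)–(A3) and $c=0$. Let $\Sigma$ be diagonal, $s=p^{\theta+o(1)}$, and $n\Sigma_{jj}\beta_j^{*2}=2r\log p$ for all $j\in S^*$.*

*(i) For every $\tau\in(1/3,1]$, $P(\hat S=S^*)\to1$ whenever $\sqrt r>1+\sqrt\theta$.*

*(ii) EBIC and AEBIC select $S^*$ with probability tending to zero if $\tau<1$, and also if $\tau>1$ and $\sqrt r<\sqrt\tau+\sqrt\theta$.*

In the Gaussian model with orthogonal design, no method recovers the support uniformly when $\sqrt r<1+\sqrt\theta$ (Butucea et al., 2018; Gao and Stoev, 2020). The boundary in part (i) is therefore optimal.

## 4 Applications to Generalized Linear Models

Condition (A2) holds for standard random designs.

**Proposition 1.** *Assume (A1) and $(q\log p)^3=o(n)$. Let the $x_i$ be iid, with $x_i^\top v$ uniformly sub-Gaussian over unit vectors $v$. Suppose that the smallest eigenvalue of $\Sigma=E[\psi''(x_1^\top\beta^*)x_1x_1^\top]$ is bounded away from zero. Suppose also that either*

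- *$\psi''$ and $\psi'''$ are bounded, as in logistic regression and linear regression with known variance; or*
- *the covariates and $\|\beta^*\|_1$ are uniformly bounded, which covers Poisson regression.*

*Then (A2) holds, for some $K$, on design events of probability tending to one.*

For polynomial dimension, Theorem 2 gives criteria with no tuning parameter.

**Corollary 1.** *Assume (A1)–(A4), $\gamma=0$ and $p=n^{\kappa+o(1)}$ with $\kappa>0$.*

*(i) With the ordinary posterior, $\hat S$ is consistent if $\kappa<3/2$ and inconsistent if $\kappa>3/2$.*

*(ii) With $t=1-1/\log n$, $\hat S$ is consistent for every $\kappa$.*

For $\kappa\ge1/2$ we have $\bar\tau=1$, so under (A4b) both consistency statements hold down to the optimal boundary. Table 1 collects the thresholds.

**Table 1:** Consistency ranges for $p=n^\kappa$.

| Criterion | General $\gamma$ | $\gamma=0$ |
|---|---|---|
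| EBIC, AEBIC | $\gamma>1-1/(2\kappa)$ | $\kappa<1/2$ |
| Pooled, $t=1$ | $\gamma>1/3-1/(2\kappa)$ | $\kappa<3/2$ |
| Pooled, $t=1-1/\log n$ | every $\gamma\ge0$ | every $\kappa$ |

## 5 Conclusion

Averaging the log-likelihood within a subset leaves the minimal penalty of EBIC unchanged. Averaging across subsets divides it by three, and the resulting criterion can still detect the weakest recoverable signals.

The results have limits. They concern exact posterior expectations and do not bound the mixing time of a sampler. The critical values of $\tau$ are not treated. The error terms decay only logarithmically in $p$, and we make no claim about finite samples. The cubic condition in Proposition 1 is stronger than what Li and Lu (2026) need for consistency under heavier penalties.

The constant also depends on two features of the model. First, (5) shows that rescaling the log-likelihood by $1+c/\log p$ changes it, so the dispersion must be accurately specified. Second, some bound on dependence is needed. For equicorrelated Gaussian scores with a fixed positive correlation, the summands in (4) have finite means given the common factor, and the ratio is only $O_P(1)$.

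## Appendix A Technical Details

Below, $C$ denotes constants that do not depend on $n$, $m$ or the subsets. Error terms are uniform in $m$ and in the subsets.

Call $h$ *admissible* if it is supported on some $U\supset S^*$ with $|U|\le2q$. Choose $\rho$ with $\rho^2/(q\ell)\to\infty$ so slowly that $\rho\le p$, $q\rho^2=o(n)$, and the error in (A2) is $o(\rho^{-2})$ for $n\|\beta-\beta^*\|^2\le\rho^2$. Put $\rho_0^2=\rho\sqrt{q\ell}$, so that $q\ell\ll\rho_0^2\ll\rho^2$.

Write
$$\lambda(h)=L(\beta^*+h/\sqrt n)-L(\beta^*)=h^\top\xi-\Psi(h).$$
The function $\Psi$ is nonrandom and convex. It vanishes at zero together with its gradient, and its Hessian is $H(\beta^*+h/\sqrt n)$. Since $Ee^{\lambda(h)}=1$,

$$\log Ee^{h^\top\xi}=\Psi(h)=\tfrac12h^\top\Sigma h+o(1)\quad\text{for admissible }h\text{ with }\|h\|\le\rho. \tag{6}$$

If $h$ is admissible and $h^\top\Sigma h=1$, Chernoff's bound gives $P(|h^\top\xi|>x)\le3e^{-x^2/2}$ for $0\le x\le2\sqrt\ell$. Integrating this bound gives $E[e^{Z_j^2/2};|Z_j|\le2\sqrt\ell]\le1+6\ell$. By a union bound and Markov's inequality, the event $\Omega$ on which

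$$\|Z\|_\infty\le2\sqrt\ell,\qquad \max\big(\|\xi\|_\infty,\|\hat h_{S^*}\|_\infty\big)\le2\sqrt{K\ell},\qquad \sum_{j\in N}e^{Z_j^2/2}\le p\ell^2 \tag{7}$$

has probability tending to one.

### A.1 Proof of Lemma 1

Work on $\Omega$, and let $U=S\cup S^*$. Define
$$C_k=\kappa_k\Big(\frac{2\pi}{nt}\Big)^{k/2}(\det\Sigma_{S^*})^{-1/2}e^{tL_0},\qquad \kappa_k=g_k(0)^{k-s}\prod_{j\in S^*}g_k(\beta_j^*).$$
Then $C_k=n^{-k/2}e^{tL_0+O(q)}$ and $0\le L_0-L(\beta^*)=O(q\ell)$.

Since $\|\xi_U\|=o(\rho)$, (6) bounds $\lambda$ and $\lambda_0$ by $-\rho^2/(4K)$ on the sphere $\|h\|=\rho$ in $\mathbb R^U$. Concavity then gives

$$\max\{\lambda(h),\lambda_0(h)\}\le-\rho\|h\|/(4K)\qquad(h\in\mathbb R^U,\ \|h\|\ge\rho). \tag{8}$$

For $x\le0$ we have $(1+|x|)e^{tx}\le Ce^{x/2}$. Also,
$$\int_{\mathcal E_S}e^{-\rho\|h\|/(16K)}dh\le(32K\sqrt k/\rho)^k\le1.$$
Hence the region $\|h\|>\rho$ contributes at most $C_ke^{-\rho^2/(20K)}$ to $\int(1+|L-L_0|)e^{tL}d\pi_S$. The same bound holds with $\lambda_0$ in place of $\lambda$ and $\kappa_k$ in place of the prior density.

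**Part (ii).** If $S$ is far, then $2L-2L_0\le-\rho_0^2+o(1)$ on $\mathcal E_S\cap\{\|h\|\le\rho\}$. This set has volume at most $(2\rho)^k=e^{O(q\ell)}$. Together with (8) and the tail bound, this proves (ii).

**Part (i).** If $S$ is near, (8) forces $\|\hat h_S\|<\rho$. The formula for $L(\hat\beta_S)$ follows from (6) and (8).

On $\mathcal E_S$ the prior density equals $g_k(0)^{-|A|}\prod_{j\in U}g_k(\beta_j)$. So for $\|h\|\le\rho$,
$$e^{t\lambda(h)}\prod_{j\in S}g_k(\beta_j)=\kappa_ke^{t\lambda_0(h)+r_S(h)}.$$
By (A2), (A3) and the choice of $\rho$, the function $r_S$ is $o(1)$ and has Lipschitz constant $o(1/\rho)$. Extend it to $\mathcal E_S$ by projecting onto $\mathcal E_S\cap\{\|h\|\le\rho\}$, which preserves both bounds.

Gaussian integration now gives the formula for $\int e^{tL}d\pi_S$. The tails are negligible because the main term is at least $C_ke^{-\rho_0^2-O(q)}$.

Under the Gaussian law proportional to $e^{t\lambda_0}$ on $\mathcal E_S$, the variable $\chi=2t\{\lambda_0(\hat h_S)-\lambda_0(h)\}$ is $\chi^2_k$. The Cauchy–Schwarz and Gaussian Poincaré inequalities give
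$$|\mathrm{Cov}(\chi,e^{r_S})|\le\sqrt{2k}\;o(1/\rho)=o(1).$$
Reweighting by $e^{r_S}$ therefore leaves the mean of $\chi$ at $k+o(1)$. Since $\lambda=\lambda_0+o(1)$ on the ball, the formula for $E[L\mid y,S]$ follows. ∎

### A.2 Proof of Lemma 2

By (6),
$$E\big[e^{uX_j-u^2/2};\ \pm(X_j-u)>\ell^{1/4}\big]\le Ee^{(u\pm1)X_j-u^2/2\mp u-\ell^{1/4}}=e^{1/2-\ell^{1/4}+o(1)}.$$
Thus $EY_j(u)=1+o(1)$.

If $|a_j^\top\Sigma a_k|\le\ell^{-2}$, then (6) gives $EY_jY_k\le\exp\{u^2\ell^{-2}+o(1)\}=1+o(1)$. For each $j$ there are at most $C\ell^4$ remaining indices $k$, because the rows of the matrix have bounded norm. For these, use
$$Y_k(u)\le\exp(u^2/2+|u|\ell^{1/4})\le|\mathcal I|^{1-\delta+o(1)}.$$
Altogether $E\bar Y(u)^2\le1+o(1)+C\ell^4|\mathcal I|^{-\delta+o(1)}=1+o(1)$. ∎

### A.3 Proof of Lemma 3

Put $\omega_j=v_j^{-1/2}/\nu\le C/p$. Note that $\alpha_m\in[2^{-1/2},1]$ and $V_m\le V_m^+$.

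**Step 1: Lower bound.** Work on $\Omega$. Fix $\delta\in(0,1)$ and any $T$ with $|T|<m$. Let $z=R_{NT}R_T^{-1}Z_T$, so that $\|z\|^2\le Cm\ell$. For $j\notin T$,
$$Q(T\cup\{j\})-Q(T)=\frac{(Z_j-z_j)^2}{\sigma_j^2},\qquad \sigma_j^2=\frac{\det R_{T\cup\{j\}}}{\det R_T}\le1.$$
The set $F=T\cup\{j:|z_j|>1/\ell\}$ has at most $Cm\ell^3$ elements. Adding any $j\notin F$ multiplies $w(S^*\cup T)e^{tQ(T)/2}$ by at least $(1-o(1))\nu\omega_je^{tZ_j^2/2}$.

Take $X_j=Z_j$ in Lemma 2, and put $u_m=(1-\delta)\alpha_m\sqrt{2\ell}$. We have $e^{Z_j^2/2}=(2\pi)^{-1/2}\int e^{uZ_j-u^2/2}du$. Moreover $Z_j^2=u^2+o(\ell)$ whenever $Y_j(u)\ne0$. Hence
$$\sum_{j\notin F}\omega_je^{tZ_j^2/2}\ge\frac{1-o(1)}{\sqrt{2\pi}}\int_{-u_m}^{u_m}e^{cu^2/(2\ell)}\Big\{\bar Y(u)-\sum_{j\in F}\omega_jY_j(u)\Big\}du.$$
The subtracted sum is at most $C(m\ell^3/p)(p/m)^{1-\delta}e^{2\ell^{3/4}}=o(1)$. By Lemma 2 and Fubini's theorem,
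$$\ell^{-1/2}\int_{-u_1}^{u_1}|\bar Y(u)-1|\,du=o_P(1),$$
and this quantity involves neither $T$ nor $m$.

So the sum over all one-element extensions multiplies each term by at least $B\{J(c,(1-\delta)\alpha_m)-o_P(1)\}$. Iterating $m$ times from the empty set counts each subset $m!$ times. As $\delta$ is arbitrary,
$$\{m!\,V_m(c)\}^{1/m}\ge(1-o_P(1))\,BJ(c,\alpha_m).$$

**Step 2: The effect of correlation.** Let $|T|=m$, $b=b(T)$ and $\Gamma=R_T-I$. The uncrowded columns of $\Gamma$ have total squared norm at most $\ell^{-2}$, and $\|\Gamma\|\le K^2$. Splitting the columns into crowded and uncrowded ones gives, on $\Omega$,

$$\|\Gamma\|_{\rm Frob}^2\le Cb+\ell^{-2},\qquad \|\Gamma Z_T\|^2\le C(b\ell+m/\ell). \tag{9}$$

We have $\operatorname{tr}\Gamma=0$, and $\log(1+x)\ge x-Cx^2$ for $x\ge K^{-2}-1$. Therefore $\log\det R_T\ge-C(b+\ell^{-2})$. Also,
$$\frac{\big|Q(T)-\|Z_T\|^2\big|}{\ell}\le\frac{\|R_T^{-1}Z_T\|\,\|\Gamma Z_T\|}{\ell}\le C\Big(\frac m{\sqrt\ell}+b\sqrt\ell\Big).$$

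**Step 3: Crowding is rare.** Let $j_1,\dots,j_m$ be independent with law $\omega$. We claim that

$$E\big[p^{2\epsilon_0b(\{j_1,\dots,j_m\})};\ j_1,\dots,j_m\text{ distinct}\big]\le e^{o(m)}. \tag{10}$$

Call a set $P$ of positions a *witness* if every $i\in P$ satisfies
$$\sum_{l\notin P}R_{j_ij_l}^2+\|\Sigma_{S^*j_i}\|^2>\frac1{2m\ell^2}.$$
Every tuple of distinct indices has a witness of size at least $b/4$. To see this, choose a set $P_0$ of positions by fair coin flips. With probability at least $1/4$, a given crowded position $i$ lies in $P_0$ and at least half of $\sum_{l\ne i}R^2_{j_ij_l}$ comes from $l\notin P_0$. The crowded positions with this property form a witness, of expected size at least $b/4$.

Now fix $P$ and condition on $(j_l)_{l\notin P}$. Summed over all possible values of $j_i$, the left side of the witness inequality is at most $K^4m+K^2s$. So at most $Cq^2\ell^2$ values satisfy it, and $P$ is a witness with probability at most $(Cq^2\ell^2/p)^{|P|}$. Summing over $P$ bounds the left side of (10) by
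$$\big(1+Cp^{8\epsilon_0}q^2\ell^2/p\big)^m.$$
This is $e^{o(m)}$ by (A1), since $8\epsilon_0<1/K$.

**Step 4: A first moment bound.** Fix $a>\sup_n|c_n|$ and let $f(x)=cx^2-a(x^2-\alpha_m^2)_+$. For a vector $z$, write $\bar f(z)=\sum_jf(z_j/\sqrt{2\ell})$. By Jensen's inequality and (7),
$$\frac1m\sum_{j\in T}\Big(\frac{Z_j^2}2-\log\frac pm\Big)_+\le\frac1m\sum_{j\in T}\log\Big(1+\frac mp e^{Z_j^2/2}\Big)\le\log(1+\ell^2).$$
Together with Step 2, this shows that on $\Omega$,
$$tQ(T)/2\le Q(T)/2+\bar f(Z_T)+o(m)+Cb\sqrt\ell.$$

Let $\mathcal U=\{u:\|R_Tu-Z_T\|^2\le m\sqrt\ell\}$. By Markov's inequality, $\mathcal U$ has probability at least $1-\ell^{-1/2}$ under $\mathcal N(R_T^{-1}Z_T,R_T^{-1})$. On $\Omega$, each $u\in\mathcal U$ satisfies $\|u\|^2\le Cm\ell$ and
$$|\bar f(R_Tu)-\bar f(Z_T)|\le\frac{|c|+a}{2\ell}\|R_Tu-Z_T\|\,\|R_Tu+Z_T\|=o(m).$$
Therefore, on $\Omega$,
$$\frac{e^{Q(T)/2+\bar f(Z_T)}}{(\det R_T)^{1/2}}\le\frac{e^{o(m)}}{(2\pi)^{m/2}}\int_{\|u\|^2\le Cm\ell}e^{u^\top Z_T-u^\top R_Tu/2}\,e^{\bar f(R_Tu)}du.$$
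By (6), the first factor in the integrand has mean $1+o(1)$. After the substitution $z=R_Tu$, the right side has mean at most
$$e^{o(m)}(\det R_T)^{-1}\Big(\sqrt{\ell/\pi}\int_{\mathbb R}e^{f}\Big)^m.$$
The factors $(\det R_T)^{-1}$ and $e^{Cb\sqrt\ell}$ together are at most $e^{o(m)}p^{\epsilon_0b}$. Summing over ordered tuples and using (10),
$$E[m!\,V_m^+(c);\Omega]\le e^{o(m)}\Big(\frac B2\int_{\mathbb R}e^f\Big)^m.$$
As $a\to\infty$, $\int e^f\to2J(c,\alpha_m)$ uniformly in $m$ and $n$. So for some $\epsilon_n\to0$, the variables
$$M_m=\frac{m!\,V_m^+(c)\,1_\Omega}{\{BJ(c,\alpha_m)\}^m}$$
satisfy $EM_m\le e^{\epsilon_nm}$ for all $m\le q$.

**Step 5: Upper bound.** Fix $\delta>0$. For large $n$, Markov's inequality gives
$$P(M_m>e^{\delta m}\text{ for some }m>m_0)\le\sum_{m>m_0}e^{-\delta m/2},$$
which is small when $m_0$ is large. For each $m\le m_0$, Step 1 gives $E(1-M_m)_+\to0$. Hence
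$$E(M_m-1)_+=EM_m-1+E(1-M_m)_+\to0.$$
Thus $\max_mM_m^{1/m}\le1+o_P(1)$. ∎

### A.4 Proof of Lemma 4

**Case (a).** Work on $\Omega$. Let $U=S^*\cup T$ and $\hat u=R_T^{-1}Z_T$, so that $\hat h_U=\hat h_{S^*}+\sum_{j\in T}\hat u_ja_j$. Put $\Lambda=b(T)\ell+|T|/\ell$.

By (9), $\|\hat u-Z_T\|^2\le C\Lambda$. The crowded coordinates of $\hat u$ therefore have squared norm at most $C\Lambda$. The uncrowded columns of $\Sigma_{S^*T}$ have total squared norm at most $\ell^{-2}$, and $\|\hat u\|^2\le C|T|\ell$. Hence the $S^*$-coordinates of $\sum_j\hat u_ja_j$ have squared norm at most $C\Lambda$. With (7), this gives
$$\|(\hat h_U)_A\|^2\le K_3(|A|\ell+\Lambda)$$
for a constant $K_3\ge K$ that depends only on $K$.

Now $\Delta(S)=(\hat h_S-\hat h_U)^\top\Sigma(\hat h_S-\hat h_U)$ and $(\hat h_S)_A=-\sqrt n\beta_A^*$. Thus
$$K\Delta(S)\ge\|\sqrt n\beta_A^*+(\hat h_U)_A\|^2\ge(K_0/2-K_3)|A|\ell-K_3\Lambda.$$
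Since $\Delta(S)\ge0$, we have $\Delta(S)\ge(\epsilon_0/K_3)K\Delta(S)$. The lemma follows with
$$K_0=2K_3\{1+2(\bar\tau+2)/\epsilon_0\},\qquad \zeta_i=2(\bar\tau+2)\ell,\qquad \eta=1.$$

**Case (b).** Let $X_i=\operatorname{sign}(\beta_i^*)\,\xi_i/\sqrt{\Sigma_{ii}}$ and $\zeta_i=(\sqrt{n\Sigma_{ii}}\,|\beta_i^*|+X_i)^2$. Since $\Sigma$ is diagonal, $\Delta(S)=\sum_{i\in A}\zeta_i$.

By (A1), $\theta<1/2$. Choose $\vartheta\in(\sqrt\theta,1)$ with $\sqrt r-\vartheta>\sqrt{\bar\tau}$. Put $x_0=\vartheta\sqrt{2\ell}$ and $x_1=\sqrt{2r\ell}\ge2x_0$. With probability tending to one, $\max_i|X_i|\le x_0$. On that event,
$$\zeta_i\ge(x_1-|X_i|)^2\ge(x_1-x_0)^2+2x_0(x_0-|X_i|).$$
By (6), $E\sum_ie^{x_0|X_i|-x_0^2}\le3se^{-x_0^2/2}\to0$. So with probability tending to one, $\sum_ie^{-\zeta_i/2}\le p^{-(\sqrt r-\vartheta)^2}$. Take $\eta=(\sqrt r-\vartheta)^2-\bar\tau$. ∎

### A.5 Proof of Theorem 1

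**Part (i).** For $0\le m\le q-s$, let $W_m(c)$ be the sum of $w(S)e^{tG(S)/2}$ over the near subsets of size $s+m$. Set $V_0=1$. Supersets of $S^*$ are near, so $W_m\ge V_m\ge K^{-m/2}$.

A subset with $|A|=d$ has $|T|=m+d\le q$ and $w(S)\le K^{d/2}w(S^*\cup T)$. Since $t=1+O(1/\ell)$, Lemma 4 gives $\sum_ie^{-t\zeta_i/2}\le Cp^{-1-\eta}$; use Hölder's inequality when $t<1$. Lemma 3 and $\alpha_{m+d}\le\alpha_m$ give $V_{m+d}^+\le(Cp\sqrt\ell)^de^{o_P(m)}V_m$, which also holds for $m=0$. Hence, by Lemma 4, with probability tending to one,
$$W_m-V_m\le\sum_{d=1}^s(Cp^{-1-\eta})^de^{(m+d)/\ell}V_{m+d}^+\le V_me^{o_P(m)}\sum_{d\ge1}(C\sqrt\ell\,p^{-\eta})^d.$$
It follows that

$$\log W_m(c)=\log V_m(c)+o_P(m\vee1). \tag{11}$$

There are at most $p^q$ subsets of each size. By Lemma 1(ii), the far ones contribute at most $e^{-\rho_0^2/11}$ to the posterior mass and to the posterior mean of $|L-L_0|$. Let $\langle\cdot\rangle_m$ denote the posterior mean given that $S$ is near and has size $s+m$. Near subsets have $|G|\le\rho_0^2$, so Lemma 1(i) gives

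$$D_{s+m}+2L_0=-\langle G\rangle_m+(s+m)/t+o_P(1). \tag{12}$$

Fix a real $\delta$. Lemma 1(i), (11) and Lemma 3 give

$$\log\langle e^{\delta G/(2\ell)}\rangle_m=\log\frac{W_m(c+\delta)}{W_m(c)}+o_P(1)=m\log\frac{J(c+\delta,\alpha_m)}{J(c,\alpha_m)}+o_P(m\vee1), \tag{13}$$

where the main term is zero if $m=0$. We have $\partial_c\log J=\mu$ and $0\le\partial_c^2\log J\le1$. By Jensen's inequality,
$$\delta\langle G\rangle_m/(2\ell)\le m\{\delta\mu(c,\alpha_m)+\delta^2\}+o_P(m\vee1).$$
Use arbitrarily small $\delta$ of both signs. This gives $\langle G\rangle_0=o_P(\ell)$ and $\langle G\rangle_m=2m\ell\{\mu(c,\alpha_m)+o_P(1)\}$. Now (12) proves (5).

**Part (ii).** Each term of $V_{|T|}^+(0)$ is at most the whole sum, which Lemma 3 bounds by $(Cp\sqrt\ell/|T|)^{|T|}$. Combine this with $w(S^*\cup T)\ge K^{-|T|/2}$ and Lemma 4. With probability tending to one, for all $|S|\le q$,

$$G(S)\le2|T|\{\log(p/|T|)+C\log\ell\}-2|A|(\bar\tau+\eta)\ell, \tag{14}$$

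where the first term is zero if $T$ is empty. When $|T|=m+|A|$, the right side is at most $2m\log(p/m)+o(m\ell)$.

Conversely, for each fixed $\delta>0$,
$$\max_{|T|=m}\frac{Q(T)}{2m\ell}\ge\frac1{\delta m}\log\frac{V_m(\delta)}{V_m(0)}=\frac1\delta\log\frac{J(\delta,\alpha_m)}{\alpha_m}+o_P(1).$$
The main term tends to $\alpha_m^2$ uniformly as $\delta\to\infty$. Lemma 1 transfers both bounds to the likelihood. The lower bound does not use (A4).

**Part (iii).** For fixed $m$ we have $\alpha_m\to1$. By (13), for every $\delta$,
$$\langle e^{\delta G/(2\ell)}\rangle_m\to\Big(\int_0^1e^{\delta x^2}dx\Big)^m$$
in probability. The limit is the moment generating function of the stated law. The continuity theorem, applied along almost surely convergent subsequences, and Lemma 1 finish the proof. ∎

### A.6 Proofs of Theorem 2 and Corollary 1

**Part (i).** We compare each size with $s$.

*Case 1: $k=s+m>s$.* By (5),
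$$\mathrm{PAEBIC}(s+m)-\mathrm{PAEBIC}(s)=2m\ell\{\tau-\mu(c_0,\alpha_m)+o_P(1)\}.$$
Recall that $\mu(c_0,\alpha_m)\le\mu(c_0,1)$, with equality at $m=1$. With probability tending to one, all these differences are positive if $\tau>\mu(c_0,1)$, and the first is negative if $\tau<\mu(c_0,1)$.

*Case 2: $k<s$.* Here $|A|=|T|+s-k$, so (14) gives $G(S)\le-2(s-k)(\bar\tau+\eta)\ell$ for every $S$ of size $k$. Both parts of Lemma 1 then yield
$$D_k+2L_0\ge2(s-k)(\bar\tau+\eta)\ell+k/t-o(1).$$
By (12), $D_s+2L_0=s/t+o_P(\ell)$. Therefore
$$\mathrm{PAEBIC}(k)-\mathrm{PAEBIC}(s)\ge2(s-k)\ell\{\eta-o_P(1)\}.$$

So $P(\hat k=s)\to1$ above the threshold. By (11), $W_0=1+o_P(1)$. The posterior probability of $S^*$ given size $s$ thus tends to one, which proves (i).

**Part (ii).** For near $S$, Lemma 1 shows that either criterion at $S$, minus its value at $S^*$, equals

$$-G(S)+2\tau_n\ell(|T|-|A|)+O(|T|+|A|). \tag{15}$$

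For far $S$ the difference is at least $\rho_0^2/2-O(q\ell)>0$. If $\tau>1$, (14) makes (15) positive for every $S\ne S^*$. If $\tau<1$, the lower bound in the proof of Theorem 1(ii) makes it negative for some $S=S^*\cup\{j\}$.

**Corollary 1.** Here $\tau=1/(2\kappa)$, which gives (i). For (ii), $c_0=-\kappa$. The density proportional to $e^{-\kappa x^2}$ on $[0,\infty)$ has second moment $1/(2\kappa)$. Conditioning on $[0,1]$ strictly reduces it, so $\mu(-\kappa,1)<\tau$. ∎

### A.7 Proof of Theorem 3

Part (i) is Theorem 2(i) under (A4b). In part (ii), the case $\tau<1$ was proved in Section A.6 without using (A4).

Let $\tau>1$ and $\sqrt r<\sqrt\tau+\sqrt\theta$. With $X_i$ as in Section A.4,
$$G(S^*\setminus\{i\})=-(\sqrt{2r\ell}+X_i)^2.$$
If $\theta>0$, choose $x\in[0,\sqrt\theta)$ with $|\sqrt r-x|<\sqrt\tau$. Apply Lemma 2 with $\mathcal I=S^*$, equal weights and $u=-x\sqrt{2\ell}$. With probability tending to one $\bar Y(u)>0$, so some $i$ has $|X_i-u|\le\ell^{1/4}$. If $\theta=0$, take $x=0$ and any fixed $i$; the same conclusion holds because $X_i=O_P(1)$.

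For this $i$, the subset $S^*\setminus\{i\}$ is near, and (15) equals $2\ell\{(\sqrt r-x)^2-\tau+o(1)\}<0$. ∎

### A.8 Proof of Proposition 1

In the second case, $x_i^\top\beta$ is bounded over the range in (A2), because $q^2\ell=o(n)$. So in both cases $\psi''$ and $\psi'''$ are bounded wherever they are evaluated, and $\|\Sigma\|$ is bounded.

Take a $1/4$-net of the unit sphere in each coordinate subspace of dimension $2q$. These nets have $e^{O(q\ell)}$ points in total. Bernstein's inequality and a union bound give
$$\max_U\|H(\beta^*)_U-\Sigma_U\|\le C\sqrt{q\ell/n}$$
with probability tending to one.

By (A1), $\log n=O(\ell)$. So with probability tending to one, $|x_i^\top v|\le a:=C\sqrt{q\ell}$ for all $i$ and all net points $v$. The variables $\min\{|x_i^\top v|^3,a(x_i^\top v)^2\}$ have bounded means and sub-exponential norms $O(a)$. Since $n/a^2\gg q\ell$, Bernstein's inequality bounds $n^{-1}\sum_i|x_i^\top v|^3$ by a constant on all the nets. Its cube root is a seminorm in $v$, so the bound extends to the spheres.

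Hölder's inequality now gives $\|H(\beta)_U-H(\beta^*)_U\|\le C\|\beta-\beta^*\|$. The error in (A2) is therefore $O(\sqrt{q\ell/n})=o(1/(q\ell))$. ∎
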